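# Optimal Data-centric Attacks on a Single Column: A Conditional Quasi-Polynomial Lower Bound and a Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. ask which $K$ deletions and duplications in one relation maximize the total Qerror of a cardinality estimator that is exact on the modified data. They prove this NP-hard and give a greedy $(1-\kappa)$-approximation for deletions. We show how far these results can be improved when queries range over one attribute. Let $n$ be the instance size, with join weights and budget counted in unary.

Even for one table with one column, there is no polynomial-time exact algorithm and no FPTAS unless FPT = W[1]. Under the Satisfiability Hypothesis, time $n^{(\log n)^{1-\varepsilon}}$ does not suffice either. Yet this case is not NP-hard unless NP has quasi-polynomial algorithms: for workloads built from $T$ query templates, we find an optimal attack in time $2^{(T\log n)^{O(1)}}$. For one template we also give a PTAS, with no dependence on $\kappa$. With two range attributes, NP-hardness returns.

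## 1 Introduction

Learned cardinality estimators lose accuracy when the data drift away from their training state. Li et al. [1] model the worst drift as a **D**ata-centric **A**lgorithmic **C**omplexity **A**ttack (DACA). They replace the unknown estimator by an oracle for the modified database, and maximize its total Qerror under a budget of $K$ modifications. They propose using the optimum as an early warning for administrators.

Their NP-hardness proof needs queries that select arbitrary pairs of tuples. It therefore says nothing about the basic workload

`SELECT * FROM R WHERE A BETWEEN l AND r`.

Their greedy algorithm does not settle this case either. Take $K$ tuples with one point query each, and $K$ more tuples covered by $K-1$ copies of one range. Greedy deletes the first group and obtains $3K-1$. Deleting the second group gives $K^2+K-1$.

Two challenges arise in deciding whether one can do better. (1) **Clumping.** Qerror is convex, so it rewards concentrating the deletions. A reduction must instead force independent choices in many places. (2) **Long ranges.** Queries that cross a cut couple its two sides through many prefix counts, so direct dynamic programming has exponentially many states.

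Both challenges turn on subset sums. By choosing block sizes carefully, one budget can force about $\log n$ independent choices, which gives our lower bound. Conversely, among many more choices, some two subsets have equal sums. They can then be clumped without changing the budget, and this leads to our exact algorithm.

**Contributions.** All results hold both for deletions alone and for deletions with duplications.

**C1: Lower Bound on One Column.** For one table with one column, a polynomial-time exact algorithm or an FPTAS would imply FPT = W[1]. An exact algorithm with time $n^{(\log n)^{1-\varepsilon}}$ would refute the Satisfiability Hypothesis (§3.1).

**C2: NP-Hardness on Two Columns.** A second range attribute makes the problem NP-hard, even without joins (§3.2).

**C3: Near-Optimal Attacks.** For one range attribute and one template, $1-\kappa$ improves to $1-\varepsilon$ in polynomial time, for every fixed $\varepsilon>0$ (§4).

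**C4: Optimal Attacks.** For one range attribute and $T$ templates, the optimum can be computed in time $2^{(T\log n)^{O(1)}}$ (§5).

Thus, under the Satisfiability Hypothesis, single-column DACA is neither polynomial-time solvable nor NP-hard.

## 2 Preliminaries

### 2.1 Threat Model

We use the optimization problem of [1]. The attacked relation has tuples $[N]=\{1,\dots,N\}$. The workload is a list of $M$ queries, with repetitions allowed. Tuple $i$ contributes a nonnegative integer *joint weight* $w_{ij}$ to the cardinality of query $j$. For a vector $\Delta$, write $w_j(\Delta)=\sum_i w_{ij}\Delta_i$. We identify sets with their indicator vectors.

An *attack* is a vector $\beta\in\{-1,0,1,\dots\}^N$ with $\sum_i|\beta_i|\le K$. The value $-1$ deletes a tuple, and a positive value inserts that many copies. Put

$$c_j=1+w_j([N]),\qquad x_j=c_j+w_j(\beta),\qquad Q_j=\max\{x_j/c_j,\ c_j/x_j\}.$$

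DACA asks to maximize $Q=\sum_jQ_j$. The deletion-only variant requires $\beta\le0$.

### 2.2 Range Workloads

Sort the tuples by an attribute $A$. A *segment* is a nonempty set of consecutive tuples, and all our partitions are into segments.

A *template* is a fixed select-join query in which the attacked relation occurs once. Template $\tau$ has joint weights $w^\tau_i$. In a *range workload with $T$ templates*, each query adds a range predicate on $A$ to one of $T$ templates. So query $j$ has a template $\tau$ and a segment $I_j$, with $w_{ij}=w_i^\tau$ for $i\in I_j$ and $w_{ij}=0$ otherwise.

An instance is *elementary* if $T=1$ and all weights are 1. This is one table, one column and no joins. With unit weights, $1\le Q_j\le K+1$.

The instance size is $n=N+M+K+\sum_{\tau,i}w_i^\tau$. Unary weights agree with [1], whose attacker reads the materialized query results.

### 2.3 Complexity Assumptions

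FPT ≠ W[1] says that $k$-Clique on $m$ vertices has no $f(k)m^{O(1)}$-time algorithm. The *Satisfiability Hypothesis* (SH) [2, 3] says that, for every $\varepsilon>0$, 3SAT with $\nu$ clauses has no $2^{O(\nu^{1-\varepsilon})}$-time algorithm. SH is consistent with the recent refutations of ETH [3].

## 3 Intractability

### 3.1 One Column

**Theorem 3.1.** *Given a graph on $[m]$ and $k\ge2$, one can construct in time $(2^km)^{O(1)}$ an elementary instance and a number $\theta$ with the following property. If the graph has a $k$-clique, some deletion-only attack has $Q\ge\theta+1$. Otherwise every attack has $Q\le\theta$.*

*Proof.* Put

$$r=k+1,\quad b=km,\quad Z=r2^r,\quad d_a=Z+2^{a-1}\ \ (a\in[r]),\quad K=\sum_a d_a.$$

The column consists of $r$ consecutive *windows*. Window $a$ consists of $b$ consecutive *blocks* of $d_a$ tuples, so $N=bK$. An attack is *canonical* if it deletes exactly one block $s_a\in[b]$ in each window $a$ and does nothing else.

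**Step 1: Recognizing canonical attacks.** Consider the query whose range is a single block, and suppose the block receives $y$ operations. If it is entirely deleted, then $Q_j-1=y$. Otherwise $\min(x_j,c_j)\ge2$, so $Q_j-1\le y/2$. Hence the sum of $Q_j-1$ over all blocks equals $K$ when the whole budget is spent on deleting entire blocks. In every other case it is at most $K-\frac12$.

Suppose the whole budget deletes $k_a$ entire blocks in window $a$. Then

$$\sum_a k_ad_a=rZ+2^r-1<(r+1)Z.$$

So $\sum_a k_a\le r$, and therefore $\sum_a k_a2^{a-1}<Z$. It follows that $\sum_a k_a=r$ and $\sum_a k_a2^{a-1}=2^r-1$. If some $k_a\ge2$, merging two equal powers would write $2^r-1$ as a sum of fewer than $r$ powers of two, which is impossible. Thus every $k_a=1$, and the attack is canonical.

**Step 2: A target function.** Let $e(p,p')=1$ if $p,p'$ are adjacent vertices, and $e(p,p')=0$ otherwise. For $s\in[b]^r$ define

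$$\Psi(s)=\sum_{a<a'\le k}e(s_a,s_{a'})-\Big(\sum_{a=1}^r s_a-b-1\Big)^2 .$$

If $s_1,\dots,s_k$ form a clique, some $s_r\in[b]$ makes the square vanish, and $\Psi=\binom k2$. If there is no clique, $\Psi\le\binom k2-1$ everywhere.

Call a function of $s$ *separable* if it is a sum of functions of single coordinates. Up to a separable function, $\Psi$ is a sum over pairs $a<a'$ of terms $f(s_a,s_{a'})$. Here $f(p,p')$ is either $e(p,p')-2pp'$ or $-2pp'$. In both cases

$$\mu(p,p'):=f(p,p')-f(p-1,p')-f(p,p'+1)+f(p-1,p'+1)\in[0,4].$$

By telescoping, $f(s_a,s_{a'})$ equals a separable function plus

$$\sum_{p=2}^{b}\ \sum_{p'=1}^{b-1}\mu(p,p')\,[s_a\ge p]\,[s_{a'}\le p'].\tag{1}$$

**Step 3: Realizing the target by ranges.** Take the range from block $p$ of window $a$ through block $p'$ of window $a'$. Put $X=[s_a\ge p]$ and $Y=[s_{a'}\le p']$. A canonical attack deletes $D+d_aX+d_{a'}Y$ of its tuples, where $D=\sum_{a<i<a'}d_i$ is fixed.

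The function $y\mapsto c/(c-y)$ has second derivative at least $2/c^2$ on $[0,c)$. So the Qerror of this range is

$$\alpha_0+\alpha_1X+\alpha_2Y+\gamma XY,\qquad |\alpha_i|\le K+1,\quad \gamma\ge 2/(N+1)^2 .$$

Giving the range weight $\mu(p,p')/\gamma$ produces the corresponding term of (1).

What remains of $\Psi$ is separable, with terms bounded by $N^{O(1)}$. Add constants to make these terms nonnegative. They can then be realized by block queries, since block $p$ of window $a$ has Qerror $1+d_a[s_a=p]$.

We obtain rational weights $0\le\omega_I\le N^{O(1)}$ on at most $N^2$ ranges $I$, and a constant $\omega_0$, such that every canonical attack satisfies

$$\sum_I\omega_IQ_I=\Psi(s)+\omega_0 .$$

**Step 4: The workload.** Let $L=4N^2(K+1)$. Include $\lfloor L\omega_I\rfloor$ copies of each range $I$, and let $M_0$ be the number of these queries. Add $\Gamma=2KM_0$ further copies of every block query.

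By Step 1, a noncanonical attack loses at least $\Gamma/2=KM_0$ on the added queries, compared with any canonical attack. It gains at most $KM_0$ on the others. So some canonical attack is optimal.

Put $V=L\omega_0+\Gamma(rb+K)$. Rounding costs at most $N^2(K+1)=L/4$, so a canonical attack has

$$L\Psi(s)+V-L/4\ \le\ Q\ \le\ L\Psi(s)+V .$$

Take $\theta=L\big(\binom k2-1\big)+V$. The construction takes time $N^{O(1)}=(2^km)^{O(1)}$. ∎

**Corollary 3.2.** *Consider approximating either variant of DACA within ratio $1-1/(2n^2)$ on elementary instances.*

1. *A polynomial-time algorithm would imply FPT = W[1]. In particular, so would an FPTAS.*
2. *An algorithm with time $2^{O((\log n)^{2-\varepsilon})}$, for any fixed $0<\varepsilon<1$, would refute SH.*

*Proof.* Since $Q\le M(K+1)\le n^2$, this ratio loses at most $1/2$ and separates the two cases of Theorem 3.1. Polynomial time would therefore solve $k$-Clique in time $(2^km)^{O(1)}$.

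For the second claim, split a formula with $\nu$ clauses into $k=\lceil\sqrt\nu\rceil$ groups of at most $k$ clauses. Create a vertex for each satisfying assignment of each group. Join consistent assignments from different groups. The graph has at most $k8^k$ vertices, and it has a $k$-clique exactly when the formula is satisfiable. Now $\log n=O(\sqrt\nu)$, so we decide the formula in time $2^{O(\nu^{1-\varepsilon/2})}$. ∎

### 3.2 Two Columns

With two attributes, the Densest-$K$-Subgraph reduction of [1] can be realized geometrically.

**Proposition 3.3.** *Both variants are NP-hard for rectangle queries on one table with two columns.*

*Proof.* Densest-$K$-Subgraph is NP-hard on bipartite graphs [4]. Index both sides by $[m]$, and let $E$ be the edge set. Place left vertex $a$ at $(a,-a)$ and right vertex $a'$ at $(m+a',m+1-a')$. The rectangle spanned by a left point and a right point contains no other point.

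For each edge, include two copies of its rectangle. If $X,Y$ indicate deletion of its endpoints, these copies contribute $2+X+Y+2XY$. For each vertex $v$, include $\Gamma-\deg v$ point queries, where $\Gamma=4K|E|$.

Deleting exactly $K$ vertices increases $Q$ by $\Gamma K$ plus twice the number of edges they induce. Any other attack increases $Q$ by at most $\Gamma(K-\frac12)+2K|E|=\Gamma K$. ∎

## 4 Near-Optimal Attack Deployment

Corollary 3.2 rules out an FPTAS unless FPT = W[1]. We now show that a PTAS exists.

**Theorem 4.1.** *For range workloads with one template and every fixed $0<\varepsilon<1/4$, both variants have a deterministic polynomial-time $(1-4\varepsilon)$-approximation.*

*Proof.* Let $B=\lceil\varepsilon^{-2/\varepsilon}\rceil$. A *dissection* is a tree of segments with root $[N]$ and single tuples as leaves, in which each inner node is partitioned into between 2 and $2B+1$ children. For an attack $\beta$, put $y(G)=\sum_{i\in G}(1+\beta_i)w^1_i\le n^2$.

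Assign query $j$ to the lowest node containing $I_j$. At a leaf, its *score* is $Q_j$. At an inner node, let $x^-$ be 1 plus the total $y$ of the children contained in $I_j$. Define $x^+$ likewise using the children that meet $I_j$. The score is the minimum of $\max\{x/c_j,c_j/x\}$ over $x\in[x^-,x^+]$. It never exceeds $Q_j$.

The scores at a node depend only on its children and their $y$-values. We can thus maximize the total score over all attacks and dissections by dynamic programming. A state consists of $G$, $y(G)$ and the budget spent in $G$, and the time is $n^{O(B)}$. It remains to show that every attack has a dissection of score at least $(1-4\varepsilon)Q$.

Lay out the tuples as consecutive half-open intervals of lengths $(1+\beta_i)w_i^1$. Choose $\xi\in[0,1)$ uniformly. Put $\sigma_k=B^{k-\xi}$ for $0\le k\le k_1$, where $B^{k_1-1}>n^2/\varepsilon$. Take nested grids with these spacings and a common uniform shift in $[0,\sigma_{k_1})$.

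At level $k$, each tuple containing a point of grid $k$ forms its own part. The other parts are maximal *runs* of the remaining tuples, and each run has $y\le\sigma_k$. The top level has at most three parts. Each run splits into at most $2B+1$ parts at the next level. Runs at level 0 have $y=0$, and we split them by halving. Suppressing nodes with one child gives a dissection.

A query with $y(I_j)=0$ lies in a run at level 0 and is scored exactly. Suppose $y=y(I_j)>0$. With probability at least $1-\varepsilon$, no $\sigma_k$ lies in $[\varepsilon y,y/\varepsilon]$. Then some $k$ has $\sigma_{k-1}<\varepsilon y$ and $\sigma_k>y/\varepsilon$. With conditional probability at least $1-\varepsilon$, grid $k$ misses the query, so $I_j$ lies in a run at level $k$.

In that event, every child of the query's node is a single tuple or has $y$-value below $\varepsilon y$. Hence $x^+-x^-\le2\varepsilon y$, and the score is at least $(1-2\varepsilon)Q_j$. The expected total score is at least $(1-2\varepsilon)^2Q\ge(1-4\varepsilon)Q$. ∎

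## 5 Optimal Attack Deployment

**Theorem 5.1.** *For range workloads with $T$ templates, both variants can be solved exactly in deterministic time $2^{(T\log n)^{O(1)}}$.*

In §5.1 we show that an optimum can be cut into polylogarithmically many segments (for fixed $T$), each of which stays optimal when the queries crossing it are amplified. In §5.2 we guess these segments and linearize the crossing queries. In §5.3 we show that the amplification makes repeated linearization converge to an exact optimum.

### 5.1 Structure of the Objective Function

**One duplicated tuple suffices.** Fix the deleted tuples and the number $z$ of insertions. The function $Q$ is convex in the insertion vector, so it is maximized at a vertex of the simplex of such vectors. We may therefore assume that all insertions copy one tuple $i_0$. We enumerate $i_0$ and $z$, taking $z=0$ in the deletion-only variant.

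For a set $S$ of surviving tuples, put $x_j(S)=1+zw_{i_0j}+w_j(S)$. Call query $j$ a *pivot query* if $i_0\in I_j$, and *plain* otherwise. Its Qerror is $g_j(x_j(S))$, where for $x\ge1$

$$g_j(x)=c_j/x\ \ \text{(plain)},\qquad g_j(x)=\max\{c_j/x,\ x/c_j\}\ \ \text{(pivot)}.$$

Set $g_j(x)=c_j(2-x)$ for $x<1$. Then $g_j$ is convex on $\mathbb R$. Derivatives below are right derivatives.

**Subproblems.** The *profile* of a set $S$ is $\pi(S)=(|S|,w^1(S),\dots,w^T(S))$. Let $P=(T\log n)^{O(1)}$ be a parameter, fixed in Lemma 5.4. A *subproblem* consists of:

- a segment $J$, partitioned into at most $P$ *cells*, where $\{i_0\}$ is a cell if $i_0\in J$;
- a prescribed profile for each cell;
- a linear function $\lambda$.

It asks for a set $S\subseteq J$ with the prescribed profile in each cell that maximizes

$$F(S)=\lambda(S)+\sum_{I_j\subseteq J}g_j(x_j(S)).$$

DACA reduces to $n^{O(T)}$ subproblems. Take $J=[N]$ and $\lambda=0$, use $\{i_0\}$ and its two sides as cells, and try all profiles with $N-|S|+z\le K$.

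Fix a feasible subproblem and an optimum $S^*$. From now on we consider only queries with $I_j\subseteq J$. Put $x_j^*=x_j(S^*)$ and

$$h_j(s)=g_j(x_j^*+s)-g_j(x_j^*)-g_j'(x_j^*)s .$$

For a suitable linear function $\ell$,

$$F(S^*+\Delta)-F(S^*)=\ell(\Delta)+\sum_jh_j(w_j(\Delta)).\tag{2}$$

We use three facts about $h_j$.

- **(H1)** It is convex and nonnegative. So $h_j(s)\le h_j(a)+h_j(b)$ whenever $s$ lies between $a$ and $b$.
- **(H2)** For integers $|s|\le4n$, the value $h_j(s)$ is a fraction with numerator and denominator at most $n^{O(1)}$. So it is zero or lies in $[n^{-O(1)},n^{O(1)}]$.
- **(H3)** If $j$ is plain and $x_j^*+s\ge1$, then $h_j(s)=m_js^2/(x_j^*+s)$, where $m_j=c_j/(x_j^*)^2$.

**Stable segments.** A query *crosses* a segment $G$ if exactly one end of its range lies in $G$. A *move in $G$* is a vector $\Delta=A-B$ with $A\subseteq G\setminus S^*$ and $B\subseteq G\cap S^*$. It is *balanced* on a partition of $G$ if $\pi(A\cap C)=\pi(B\cap C)$ for every part $C$.

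A segment $G$ inside a cell is *stable* if it has a partition into at most $P$ parts such that every balanced move satisfies

$$\ell(\Delta)+\sum_{I_j\subseteq G}h_j(w_j(\Delta))+\sum_{j\text{ crosses }G}h_j(4w_j(\Delta))\le0 .\tag{3}$$

Without the factor 4, this would follow from the optimality of $S^*$. Single tuples are stable, since their only balanced move is zero.

We will show that there cannot be many disjoint unstable segments. Write $G_{<C}$ and $G_{>C}$ for the tuples of $G$ before and after $C$.

**Lemma 5.2.** *Let $\Lambda\ge1$. Let $\mu$ be a nonnegative mass on $G$ whose total is at most $n^{O(1)}$ times its least positive value $\mu_0$. Then $G$ has a partition into $O(\Lambda\log n)$ parts such that*

$$\Lambda\mu(C)\le\min\{\mu(G_{<C}),\mu(G_{>C})\}\quad\text{for every part with }|C|\ge2 .$$

*Every refinement has the same property.*

*Proof.* For each $k\ge0$, mark the first tuple at which the prefix mass reaches $\mu_0(1+1/\Lambda)^k$. Do the same for suffixes. The parts are the marked tuples and the maximal unmarked runs. Across a run, the prefix mass either stays zero or grows by a factor of at most $1+1/\Lambda$, and likewise for suffixes. Refining only decreases the left side and increases the right side. ∎

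The next lemma says that the one-sided change $A$ affects crossing queries far more than the balanced change $A-B$ does, whatever common offset is added.

**Lemma 5.3.** *Let $\Lambda\ge1$. Let $\mathcal C$ be a set of plain queries with the same template that cross $G$ on the same side. Then $G$ has a partition into $O(\Lambda\log^2n)$ parts with the following property. For every balanced move $\Delta=A-B$, and every $y$ such that $x_j^*+w_j(A)+y\ge1$ for all $j\in\mathcal C$,*

$$\sum_{j\in\mathcal C}h_j(w_j(A)+y)\ \ge\ \Lambda\sum_{j\in\mathcal C}h_j(4w_j(\Delta)).$$

*Proof.* Let $w$ be the template's weights. By symmetry, assume each $I_j$ meets $G$ in a prefix, ending at $e_j$. Split $\mathcal C$ into $O(\log n)$ classes, each with $\rho\le x_j^*<2\rho$ for some $\rho$. It suffices to treat one class with $O(\Lambda\log n)$ parts and then take the common refinement.

Apply Lemma 5.2 twice and take the common refinement. First use the mass $w_i[i\in S^*]$ with parameter 8. Then use $\mu(i)=\sum_{j:e_j=i}m_j$ with parameter $288\Lambda$.

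For each part $C$, put $d_C=w(A\cap C)=w(B\cap C)$. Let $\psi(s)=s^2/(2\rho+s)$ for $s\ge0$. This function is increasing, and it is superadditive because $\psi(s)/s$ is increasing.

*The right side.* If $e_j$ forms its own part, then $w_j(\Delta)=0$. Otherwise $e_j$ lies in a part $C$ with $|C|\ge2$, and

$$|w_j(\Delta)|\le d_C\le w(S^*\cap C)\le w(S^*\cap G_{<C})/8\le x_j^*/8<\rho/4 .$$

So $x_j^*+4w_j(\Delta)$ is an integer that is at least $x_j^*/2>0$. By (H3),

$$h_j(4w_j(\Delta))\le32m_jd_C^2/\rho\le288\,m_j\psi(d_C/2).$$

Summing and using the second application of Lemma 5.2 gives

$$\Lambda\sum_jh_j(4w_j(\Delta))\le\sum_C\min\{\mu(G_{<C}),\mu(G_{>C})\}\,\psi(d_C/2).\tag{4}$$

*The left side.* The function $\varphi(i)=y+w(\{a\in A:a\le i\})$ is nondecreasing. Across part $C$ it traverses a real interval of length $d_C$. Call $C$ *high* if the midpoint of this interval is nonnegative, and *low* otherwise.

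Fix $i\in G$. If $\varphi(i)\ge0$, no low part lies after $i$. The upper halves of the intervals of the high parts before $i$ lie in $[0,\varphi(i)]$ and have disjoint interiors. If $\varphi(i)<0$, no high part lies before $i$, and the lower halves for the low parts after $i$ lie in $[\varphi(i),0]$. In both cases superadditivity gives

$$\psi(|\varphi(i)|)\ge\sum_{C\text{ high, before }i}\psi(d_C/2)+\sum_{C\text{ low, after }i}\psi(d_C/2).$$

By (H3), $h_j(w_j(A)+y)\ge m_j\psi(|\varphi(e_j)|)$. When we sum over $j$, each high part receives coefficient $\mu(G_{>C})$ and each low part receives $\mu(G_{<C})$. The total is at least the right side of (4). ∎

**Lemma 5.4.** *There are $q,P=(T\log n)^{O(1)}$, depending only on $T$ and $n$, such that no cell contains $q$ pairwise disjoint unstable segments.*

*Proof.* Put

$$t=1+\lceil(T+1)\log_2(n+1)\rceil,\quad u=8t,\quad v=2Tu,\quad q=3\chi u(v+1),$$

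where $\chi=O(T\log^2n)$ bounds the number of classes in Step 2. Let $P$ be a sufficiently large constant times $q^2T\log^2n$.

Suppose a cell $D$ contains disjoint unstable segments $G_1,\dots,G_q$. Since $|D|>1$, we have $i_0\notin D$. We construct two feasible sets whose average value exceeds $F(S^*)$.

**Step 1: Violating moves.** The segments $G_a$ and the gaps around them divide $J$ into at most $2q+1$ *zones*. For each $a$, classify the plain queries crossing $G_a$ by their template and by the zone containing their other end. Apply Lemma 5.3 with $\Lambda=2q$ to every class.

The common refinement has at most $P$ parts. Since $G_a$ is unstable, some move $\Delta^a=A_a-B_a$ that is balanced on this refinement satisfies

$$\ell(\Delta^a)+\sum_{I_j\subseteq G_a}h_j(w_j(\Delta^a))+E_a+H_a>0 .\tag{5}$$

Here $E_a$ and $H_a$ are the sums of $h_j(4w_j(\Delta^a))$ over the plain queries and the pivot queries crossing $G_a$, respectively.

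Choose a zone $Y(a)\ne G_a$ whose queries contribute at least $E_a/(2q)$ to $E_a$. Choose a template $\tau(a)$ whose contribution $H_a'$ to $H_a$ is at least $H_a/T$. Put $d_a=w^{\tau(a)}(A_a)$.

**Step 2: Selecting segments.** Join $a$ to $b$ when $Y(a)=G_b$. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. Keep an independent set of size at least $q/3$.

Classify its members by $\tau(a)$ and by the dyadic scales of $d_a$ and $H_a'$, treating zero as a scale of its own. By (H2), there are at most $\chi$ classes. Keep $u(v+1)$ members of one class. They share a template $\tau$, and any two of them satisfy $d_a\ge d_b/2$ and $H_a'\ge H_b'/2$.

From left to right, label them as one *candidate* followed by $v$ *spacers*, repeated $u$ times. Split the candidates into $t$ groups of eight consecutive candidates.

**Step 3: Clumping.** For a family of groups, consider the sum of $\pi(A_a)$ over its candidates. This sum takes at most $(n+1)^{T+1}<2^t$ values, so two distinct families have the same sum. Subtracting them gives signs $\epsilon_a\in\{0,\pm1\}$, constant on each group and not all zero, with $\sum_a\epsilon_a\pi(A_a)=0$.

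Call a candidate *active* if $\epsilon_a\ne0$. Define

$$Z^+=\sum_{\epsilon_a=1}A_a-\sum_{\epsilon_a=-1}B_a,\qquad Z^-=\sum_{\epsilon_a=-1}A_a-\sum_{\epsilon_a=1}B_a .$$

Both are moves in $D$. Since $\pi(A_a)=\pi(B_a)$, both preserve the profile of $D$, so $S^*+Z^\pm$ are feasible. Also $Z^++Z^-=\sum_{a\text{ active}}\Delta^a$. Optimality and (2) give

$$0\ge\sum_{a\text{ active}}\ell(\Delta^a)+\sum_j\eta_j,\qquad \eta_j:=h_j(w_j(Z^+))+h_j(w_j(Z^-))\ge0 .\tag{6}$$

**Step 4: Counting the gain.** We bound $\eta_j$ on three disjoint families of queries.

(i) *Queries inside an active $G_a$.* By (H1),

$$\eta_j=h_j(w_j(A_a))+h_j(-w_j(B_a))\ge h_j(w_j(\Delta^a)).$$

(ii) *Plain queries with one end in an active $G_a$ and the other in $Y(a)$.* By independence, $Y(a)$ is not an active segment. So each such query is counted for only one $a$. It contains the active segments between $G_a$ and $Y(a)$ and misses all the others.

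Let $Z$ be the one of $Z^\pm$ that adds $A_a$. Then $w_j(Z)=w_j(A_a)+y$, where $y$ depends only on $a$ and the template. Moreover $x_j^*+w_j(Z)=x_j(S^*+Z)\ge1$. Apply Lemma 5.3 to each template. These queries contribute at least $2q\cdot E_a/(2q)=E_a$.

(iii) *Pivot queries of template $\tau$ that cross one of the $v$ spacers $G_b$ directly after the leftmost active group.* Such a query contains $i_0\notin D$. It therefore meets $D$ in a prefix or suffix whose boundary lies in $G_b$, and it is counted for only one $b$.

The active segments it contains are either exactly the leftmost active group or exactly all the others. Since $w^\tau(Z^\pm)=0$, in both cases

$$\{w_j(Z^+),w_j(Z^-)\}=\{\sigma,-\sigma\},$$

where $\sigma$ is the sum of $d_a$ over the leftmost active group. This group has eight members, so $\sigma\ge4d_b\ge|4w_j(\Delta^b)|$. By (H1), $\eta_j\ge h_j(4w_j(\Delta^b))$. Summing over the $v$ spacers gives at least

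$$\sum_bH_b'\ \ge\ \frac v2\max_{a\text{ active}}H_a'\ =\ Tu\max_{a\text{ active}}H_a'\ \ge\sum_{a\text{ active}}H_a .$$

Together, (i)–(iii) show that the right side of (6) is at least the sum of the left sides of (5) over the active $a$. That sum is positive, a contradiction. ∎

**Corollary 5.5.** *If $|J|\ge2$, the cells can be refined into at most $P'=O(Pq\log n)$ stable segments, each of size at most $\lceil|J|/2\rceil$.*

*Proof.* Halve every cell that has at least two tuples, and then keep halving unstable segments. There are $O(\log n)$ depths. By Lemma 5.4, fewer than $q$ segments per cell are halved at each depth. ∎

### 5.2 Generating the Attack

A *guess* consists of three items:

- a refinement of the cells into at most $P'$ segments, each of size at most $\lceil|J|/2\rceil$;
- a partition of each segment into at most $P$ parts;
- a profile for each part, such that the profiles in each cell sum to its prescribed profile.

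A query is *cut* if its ends lie in different segments of the guess.

**Algorithm 1: Solving a subproblem.**

1. If $|J|=1$, try both subsets.
2. Otherwise, for every guess, set $\gamma_j=0$ for all cut queries. Repeat the following $c\log n$ times, for a large constant $c$.
   - Solve each segment recursively. Use its parts as cells, the guessed profiles, and the linear function $\lambda+\sum_{j\text{ cut}}\gamma_jw_j$. Abandon the guess if a call is infeasible.
   - Record the union $S$ of the returned sets.
   - Set $\gamma_j=g_j'(x_j(S))$ for every cut query.
3. Return the recorded set with the largest $F$, or report infeasibility if there is none.

### 5.3 Analysis of the Attack

*Proof of Theorem 5.1.* We use induction on $|J|$. Every recorded set is feasible, so it suffices to show that an optimum is recorded.

Consider the guess given by Corollary 5.5, with the partitions that witness stability and the profiles of $S^*$. Let $S^*+\Delta^k$ be the set recorded in round $k$. Put

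$$U_k=\ell(\Delta^k)+\sum_{j\text{ not cut}}h_j(w_j(\Delta^k)),\qquad \Phi_k=\sum_{j\text{ cut}}h_j(2w_j(\Delta^k)).$$

*Stability bounds $U_k$ from above.* The restriction of $\Delta^k$ to each segment is a balanced move. So for a cut query, $w_j(\Delta^k)=s'+s''$, where $s'$ and $s''$ come from the two segments it crosses. Convexity gives $h_j(4s')+h_j(4s'')\ge2h_j(2s'+2s'')$. Summing (3) over the segments yields

$$U_k\le-2\Phi_k .\tag{7}$$

*The recursive calls bound $U_{k+1}$ from below.* Write $e_j=w_j(\Delta^k)$ and $s_j=w_j(\Delta^{k+1})$. In round $k+1$ we have $\gamma_j-g_j'(x_j^*)=h_j'(e_j)$. The restriction of $S^*$ is feasible for each call, and by induction each call returns an optimum. Summing over the calls gives

$$U_{k+1}+\sum_{j\text{ cut}}h_j'(e_j)s_j\ge0 .$$

For a nonnegative convex function $h$, add the tangent inequalities

$$h(2s)\ge h(e)+h'(e)(2s-e),\qquad h(2e)\ge h(e)+h'(e)e .$$

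They give $2h'(e)s\le h(2s)+h(2e)$. Hence

$$U_{k+1}\ge-(\Phi_k+\Phi_{k+1})/2 .\tag{8}$$

*Convergence.* By (7) and (8), $\Phi_{k+1}\le\Phi_k/3$. By (H2), each $\Phi_k$ is zero or lies in $[n^{-O(1)},n^{O(1)}]$. So $\Phi_k=\Phi_{k+1}=0$ for some $k=O(\log n)$. Then (8) gives $U_{k+1}\ge0$, and (2) shows that $S^*+\Delta^{k+1}$ is optimal.

*Running time.* A guess is described by $O(PP'T\log n)$ bits. Each call therefore makes $2^{(T\log n)^{O(1)}}$ recursive calls, and the recursion has depth $O(\log n)$. Along any branch, each query is linearized at most once, so all numbers have polynomial length. The total time is $2^{(T\log n)^{O(1)}}$. ∎

> **Takeaways.** Assume SH. For every fixed $T$, DACA on one range attribute is not solvable in polynomial time, by Corollary 3.2. It is not NP-hard either, since Theorem 5.1 would then solve 3SAT in quasi-polynomial time.

## 6 Related Work

**Attacks on Cardinality Estimators.** PACE [5] poisons the training queries. The data-centric problem, its NP-hardness and its greedy algorithm are due to Li et al. [1]. The ratio $1-\kappa$, where $\kappa$ is the curvature of the objective, is optimal for general monotone supermodular functions given by a value oracle [6, 7]. Such oracle bounds do not apply to explicit range workloads.

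**Selection Problems on a Line.** The closest earlier result is that of Chlamtáč et al. [8]. They show that choosing $K$ points to contain as many given intervals as possible takes polynomial time. Theorem 3.1 shows that replacing this all-or-nothing reward by Qerror destroys polynomial solvability, unless FPT = W[1]. Approximation schemes are known for problems in which the chosen objects are intervals rather than points [9, 10]. Other natural problems of apparently quasi-polynomial complexity were studied by Papadimitriou and Yannakakis [11].

**Techniques.** Several of our ingredients are standard:

- Forcing multiplicities by binary offsets is a familiar device in reductions to unbounded subset sum.
- Expansion (1) is the usual decomposition of a Monge matrix [12].
- Section 4 adapts Arora's randomly shifted dissection [13].
- The pigeonhole argument on subset sums follows Eisenbrand and Shmonin [14].
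- Repeated linearization is the concave-convex procedure [15], which in general finds only a stationary point. Lemma 5.4 is what makes it exact here.

## 7 Conclusion

For one range attribute and one template, the $(1-\kappa)$ guarantee improves to a PTAS, and no FPTAS exists unless FPT = W[1]. For a fixed number of templates, optimal attacks can be found in quasi-polynomial time, and under SH the exponent must grow almost logarithmically in $n$.

The two exponents do not match, since our upper bound has a large power of $\log n$. The algorithms classify the problem and are not intended for practice. It remains open whether elementary instances can be solved in time $n^{O(\log n)}$, and whether a PTAS exists for two templates.
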